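\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A First-Moment Proof of the Risk Bound for Scenario Optimization
with Discarded Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision computed from sampled constraints may violate a constraint that
was not sampled. Picallo and D\"orfler bounded this risk in terms of the
number of discarded scenarios and the observed number of support
constraints. Their proof uses duality for an optimization problem over
measures, and recent work allows this step to be replaced by a recursion on
a triangular array of probabilities. In this paper, we obtain the theorem
from a single application of Markov's inequality. Each subsample receives a
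score of mean at most one, and the function that defines the risk bound is
the weighted total score of the subsamples lying between the support
constraints and the retained constraints. An example shows that the
underlying moment inequality is nearly exact.
\end{abstract}

\section{Introduction}

Decisions must often be taken when the constraints are uncertain and their
distribution is accessible only through data. The scenario approach
\cite{calafiore2006,campi2008} imposes the constraints for a sample of the
uncertainty, and then bounds the probability that the solution violates a
new one.

Two refinements reduce the conservatism of this method. In
\cite{campi2011}, some scenarios are discarded to lower the cost. In
\cite{campi2018}, the bound is adapted to the number of support constraints
found after solving the problem. Picallo and D\"orfler
\cite[Theorem~4]{picallo} proved a bound that combines the two. Following
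\cite{campi2018}, they derive moment conditions on a family of measures,
maximize over these measures, and exhibit a feasible point of a truncated
dual problem.

The bound of \cite{campi2018} was later extended to compression schemes
\cite{campi2023} and to degenerate and non-convex problems
\cite{garatti2024}. Paccagnan and Tirlea \cite{paccagnan} gave an elementary
proof of the compression bound, without duality, and related arguments
appear in the work of Calafiore \cite[Section~2.4]{calafioreA},
\cite[Section~4.3]{calafioreB}. The proof in \cite{paccagnan}, followed by a
union bound over the discarded sets, is the simplest route to the theorem
of \cite{picallo} that we know of. It still has to relate the joint
distributions of the risk and of the number of support constraints across
all the smaller sample sizes.

Are these distributions needed at all? We show that they are not. We write
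down one nonnegative random variable, bound its mean by independence, bound
its value from below by dropping terms, and apply Markov's inequality. The
contribution is this proof, which relies on no earlier result of scenario
theory.

Its ingredients have precedents. Testing the solution of a subsample on the
remaining data goes back to Littlestone and Warmuth \cite{littlestone}.
The fact that many subsamples contain a small determining set is exploited
by Clarkson and Shor \cite{clarkson} and by Bousquet et al.\
\cite{bousquet}, and the resulting binomial ratio appears in Berger's
bounds for a compression size fixed in advance \cite{berger}. Our equal
weights on the sample sizes are, up to scaling, the dual variables of
\cite{campi2018,picallo}. Averaging variables of mean at most one before
using Markov's inequality is standard for e-values \cite{vovk}.

Section~\ref{sec:prev} sets the notation and reviews the existing proofs.
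Section~\ref{sec:main} states the theorem, explains the idea and gives an
example. Section~\ref{sec:concl} concludes, and the Appendix contains the
complete proof.

\section{Definitions and earlier proofs}\label{sec:prev}

Let $c\in\mathbb{R}^d$, and let $\mathcal{X}$ and $\mathcal{X}_\delta$,
$\delta\in\Delta$, be subsets of $\mathbb{R}^d$. They are closed and convex
in \cite{picallo}, but we do not use this. Fix integers $N\ge1$ and
$R\ge0$, and draw independent copies $\delta^{(i)}$ of the random variable
$\delta$, for $i\in\tilde{\mathcal{N}}=\{1,\dots,N+R\}$. As usual, all
quantities that depend on the scenarios are taken to be measurable.

\subsection{Scenario problems with discarded constraints
\cite{campi2011,picallo}}

\begin{defi}[scenario problem]
The problem with index set $J\subseteq\tilde{\mathcal{N}}$ is
\begin{equation}\label{eq:SP}
SP_J:\quad x_J=\arg\min_{x\in\mathcal{X}}c^Tx
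\ \text{ s.t. }\ x\in\bigcap_{i\in J}\mathcal{X}_{\delta^{(i)}}.
\end{equation}
\end{defi}

\begin{defi}[violation probability]
The violation probability, or risk, of a point $x$ is
$V(x)=P(\delta:x\notin\mathcal{X}_\delta)$.
\end{defi}

\begin{defi}[retained and support constraints]
A removal algorithm inspects the sample and discards $R$ scenarios. We
write $K^*$ for the set of the $N$ retained indices, and $x^*=x_{K^*}$.
The set of support constraints is
\[
S^*=\{i\in K^*: c^Tx_{K^*\setminus\{i\}}<c^Tx^*\}.
\]
\end{defi}

In \cite{picallo}, $x^*$ and $S^*$ are denoted by $x^*_{\tilde N,R}$ and
$S^*_{\tilde N,R}$. We keep two of the standing assumptions of that paper.

\begin{ass}[existence and uniqueness]\label{ass:unique}
Every problem \eqref{eq:SP} has exactly one solution.
\end{ass}

\begin{ass}[non-degeneracy]\label{ass:nondeg}
Almost surely, $x_{S^*}=x^*$.
\end{ass}

\subsection{Proofs through the distribution of the support size
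\cite{campi2018,picallo,paccagnan}}\label{sec:old}

These proofs split the event that the bound fails according to the number
$k$ of support constraints, and use symmetry to move those constraints to
the first $k$ positions. In \cite{campi2018,picallo} this leads to one
measure for each $k$. In \cite{paccagnan}, which works with compression
maps, it leads to the probabilities $p_{k,m}$ that $m$ scenarios are
compressed to the first $k$ and the risk exceeds the proposed level
$\epsilon_k$. The two relations
\begin{equation}\label{eq:array}
\sum_{k=0}^m\binom mk p_{k,m}\le1,\qquad
p_{k,m+1}\le(1-\epsilon_k)\,p_{k,m}
\end{equation}
are proved and then combined with the equations for the $\epsilon_k$.
Repeated samples are treated separately. To reach the theorem of
\cite{picallo}, one further casts the scenario problem as a compression
scheme and takes a union bound over the discarded sets, as in
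\cite{campi2011,berger}.

The first relation in \eqref{eq:array} expresses that certain events are
disjoint. This is why each subsample must be given one distinguished
support set, consistently across sample sizes. Our proof uses linearity of
expectation, which needs no disjointness. It therefore does without support
sets of subsamples, the partition of the failure event, the symmetry
reduction and both relations in \eqref{eq:array}.

\section{Risk bound from a first moment}\label{sec:main}

\begin{thm}[{\cite[Theorem~4]{picallo}}]\label{thm:main}
Let $\beta\in(0,1)$. For each $k=0,\dots,N-1$, the equation
\begin{multline}\label{eq:eps}
\frac{\beta}{N+1}\sum_{m=k}^N\binom mk(1-\epsilon)^{m-k}\\
=\binom{N+R}{R}\binom Nk(1-\epsilon)^{N-k}
\end{multline}
has a unique root $\epsilon(k,R)$ in $(0,1)$. Set $\epsilon(N,R)=1$. Under
Assumptions~\ref{ass:unique} and~\ref{ass:nondeg}, for any removal
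algorithm,
\begin{equation}\label{eq:main}
P\big(V(x^*)>\epsilon(|S^*|,R)\big)\le\beta.
\end{equation}
\end{thm}

The proof is in the Appendix.

The statement in \cite{picallo} concerns $1\le k\le d$, with $d<N$
implicit, since \eqref{eq:eps} has no root for $k=N$. It also requires the
discarded constraints to be violated, which we do not need. Its displayed
equation has $\binom Nk$ in place of $\binom mk$ inside the sum. This is a
misprint: the proof in \cite{picallo} arrives at $\binom mk$, and
Section~\ref{sec:example} shows that the bound would be false with
$\binom Nk$.

The idea is to read \eqref{eq:eps} as $g_k(\epsilon)=C/\beta$, where
\begin{equation}\label{eq:g}
\begin{aligned}
g_k(v)&=\sum_{m=k}^N\frac{\binom mk}{\binom Nk}\cdot\frac{1}{(1-v)^{N-m}},\\
C&=(N+1)\binom{N+R}{R}.
\end{aligned}
\end{equation}
Both factors in the sum have a meaning. The first is the fraction of the
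$m$-element subsets of $K^*$ that contain the $k$ support constraints, and
all these subsets have solution $x^*$. The second is the payoff of a fair
unit bet that a point of risk $v$ satisfies $N-m$ new constraints. Placing
this bet on the solution of every subsample gives
\begin{equation}\label{eq:moment}
\E\big[g_{|S^*|}(V(x^*))\big]\le C,
\end{equation}
and \eqref{eq:main} is Markov's inequality for this variable.

The following remarks use the notation of the Appendix. They are not needed
for Theorem~\ref{thm:main}.

\begin{rem}[degenerate problems]
The variable $Z$ in \eqref{eq:Z} does not depend on the removal algorithm,
and \eqref{eq:lower} holds for any sets $S\subseteq K$ with $|K|=N$ and
$x_S=x_K$. Hence, under Assumption~\ref{ass:unique} alone, with probability
at least $1-\beta$ we have $V(x_K)\le\epsilon(|S|,R)$ for all such pairs at
once. Moreover, omitting the terms $J=K$ from $Z$ replaces $N+1$ by $N$ in
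\eqref{eq:eps} and ends the sum at $m=N-1$. For $R=0$, this recovers for
problem \eqref{eq:SP} the bound of \cite{garatti2024}, whose risk levels
are those of \cite{campi2023,paccagnan}.
\end{rem}

\begin{rem}[violated constraints]
Suppose that $x^*$ almost surely violates the $R$ discarded constraints. In
the event defining $L_{J,K}$, require also that $x_J$ violate every
constraint outside $K$, so that $q$ becomes
$V(x_J)^R(1-V(x_J))^{N-|J|}$. The mean of $Z$ is still at most $C$, and
each term kept in \eqref{eq:lower} gains the factor $V(x^*)^{-R}$. Thus
\begin{equation}\label{eq:momentR}
\E\big[V(x^*)^{-R}\,g_{|S^*|}(V(x^*))\big]\le C.
\end{equation}
With probability at least $1-\beta$ we then have
$g_{|S^*|}(V(x^*))\le V(x^*)^R\,C/\beta$, which sharpens \eqref{eq:main}
when $R\ge1$. For bounds adapted to particular removal algorithms, see
\cite{romao} and \cite[Section~6]{calafioreA}.
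\end{rem}

\subsection{Illustrative example}\label{sec:example}

Take $\mathcal{X}=[0,2]^d$ and $c=(1,2,\dots,d)$. Let $\delta=(j,u)$ be
uniform on $\{1,\dots,d\}\times(0,1)$, and let $\mathcal{X}_\delta$ require
the $j$-th coordinate of $x$ to be at least $u$. Discard the $R$ scenarios
with the largest $u$. Each coordinate of $x^*$ is the largest retained $u$
assigned to it, or zero if there is none. The sampled values of $u$ are
almost surely distinct. Hence both assumptions hold, $1\le|S^*|\le d$, and
the discarded constraints are violated.

First let $d=1$. Then $|S^*|=1$, and $1-V(x^*)$ is the $N$-th smallest of
$N+R$ uniform variables, with density
$N\binom{N+R}{R}t^{N-1}(1-t)^R$. The left-hand side of \eqref{eq:momentR}
equals
\[
\binom{N+R}{R}\sum_{m=1}^N\int_0^1 m\,t^{m-1}\,dt=\frac{N}{N+1}\,C.
\]
So \eqref{eq:momentR}, and \eqref{eq:moment} when $R=0$, are attained up to
the factor $N/(N+1)$.

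Next fix $R$ and $\beta<e^{-2}$, take $N=2d$, and let $d\to\infty$. With
the misprinted coefficient, \eqref{eq:eps} would read
$\sum_{m=k}^N(1-\epsilon)^{m-N}=C/\beta$. For $k\le d$, the term $m=k$
gives $e^{\epsilon d}\le C/\beta$, so all these roots are at most
$\eta=\ln(C/\beta)/d$. Since $C$ is a polynomial in $d$, we have
$\eta\to0$. On the other hand, $V(x^*)$ is at least the fraction of
coordinates that were never sampled. As $V\le1$,
\[
P(V(x^*)>\eta)\ge\E[V(x^*)]-\eta\ge(1-1/d)^{2d+R}-\eta,
\]
which tends to $e^{-2}>\beta$. The misprinted bound thus fails for every
$R$.

\section{Conclusions}\label{sec:concl}

We have derived the bound of Picallo and D\"orfler from the mean of one sum
over subsamples. The argument gives a meaning to each factor of the
equation for the risk level, and it applies unchanged to degenerate
problems and to arbitrary removal algorithms. It remains to be understood
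how much Markov's inequality loses when it is applied to
\eqref{eq:momentR} with $R\ge1$.

\appendices
\section{Proof of Theorem~\ref{thm:main}}

We use the conventions $0^0=1$ and $1/0=\infty$.

For $\epsilon\in(0,1)$, dividing \eqref{eq:eps} by
$\frac{\beta}{N+1}\binom Nk(1-\epsilon)^{N-k}$ gives
$g_k(\epsilon)=C/\beta$, with $g_k$ and $C$ as in \eqref{eq:g}. For $k<N$,
the function $g_k$ increases strictly and continuously from
$g_k(0)\le N+1<C/\beta$ to $g_k(1)=\infty$. Hence the root exists and is
unique.

Fix index sets $J\subseteq K\subseteq\tilde{\mathcal{N}}$ with $|K|=N$.
Given the scenarios in $J$, the event that $x_J$ satisfies all the
constraints in $K\setminus J$ has probability $q=(1-V(x_J))^{N-|J|}$, by
independence. Let $L_{J,K}$ equal $1/q$ on this event and $0$ otherwise.
Its conditional mean is $1$ if $q>0$ and $0$ if $q=0$. Therefore
\begin{equation}\label{eq:Z}
Z=\sum_{|K|=N}\ \sum_{J\subseteq K}\frac{L_{J,K}}{\binom{N}{|J|}}
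\quad\text{satisfies}\quad \E[Z]\le C,
\end{equation}
because there are $\binom{N+R}{R}$ sets $K$, and for each of them the
weights $1/\binom{N}{|J|}$ add up to $N+1$.

Now take a sample with $x_{S^*}=x^*$, and let $k=|S^*|$ and $v=V(x^*)$. If
$S^*\subseteq J\subseteq K^*$, then $x^*$ is feasible for $SP_J$ and
optimal for its relaxation $SP_{S^*}$. So $x_J=x^*$ by uniqueness, and
$L_{J,K^*}=(1-v)^{|J|-N}$. The number of such sets $J$ of size $m$ is
$\binom{N-k}{m-k}=\binom Nm\binom mk/\binom Nk$. Keeping only these terms
of $Z$, we get
\begin{equation}\label{eq:lower}
Z\ge\sum_{m=k}^N\frac{\binom mk}{\binom Nk}(1-v)^{m-N}=g_k(v).
\end{equation}

If $v>\epsilon(k,R)$, then $k<N$ and $Z\ge g_k(v)>C/\beta$. By
\eqref{eq:Z} and Markov's inequality, this has probability at most
$\beta$. \hfill$\blacksquare$

\end{document}
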